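# Removing the Layer Condition Number from the Leading Term in Adversarial Minimax Training: Optimal Rates at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training minimizes a function $g(x)=\max_y f(x,y)$ whose layers can have very different curvatures $\alpha_1,\dots,\alpha_h$. For an $\epsilon$-accurate inner maximizer, Zhang, Naresh and He (2022) state that $T$ steps with batch size of order $T$ reduce the squared gradient of the groupwise Moreau envelope to $O(\epsilon+\kappa/\sqrt T)$, where $\kappa=\max_i\alpha_i/\min_i\alpha_i$. Rescaling the standard subgradient analysis gives $O(\epsilon+\sqrt{\kappa/T})$.

We remove $\kappa$ from the leading term. For every batch size $b\ge1$, our method attains
$$O\Big(\epsilon+\frac1{\sqrt T}+\frac{\kappa^{1/4}}{T^{3/4}}+\frac{\kappa}{bT}\Big).$$
In an explicit parameter range, we prove a lower bound for randomized algorithms that matches this rate in all parameters, up to an absolute constant. The method uses the constants $\alpha_i$, and this is necessary: without them, the worst-case error floor grows by a factor of order $\kappa$. In particular, the formal bound of Zhang et al. does not hold as stated.

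## 1. Introduction

Adversarial perturbations are a common way to protect generalization when a large network is adapted with large batches. Each parameter update then requires an inner maximization, which is expensive and inexact. It is therefore important to know how many such maximizations are needed, and how much accuracy their errors cost.

Zhang et al. (2022) study these questions for their method ScaLA. They assign a smoothness constant $\alpha_i$ to each layer and measure progress by the Euclidean norm of the gradient of the groupwise Moreau envelope $g_{1/2\alpha}$. Their main theorem (Theorem 4.1, formally Theorem D.3) asserts
$$\mathbb E\|\nabla g_{1/2\alpha}(\bar x)\|^2=O(\epsilon+\kappa/\sqrt T)$$
for a batch size proportional to $T$. Accuracy $\delta$ would thus cost order $\kappa^2\delta^{-2}$ maximizations and $\kappa^4\delta^{-4}$ samples.

We keep their problem and their criterion, and contribute the following. (1) We give an algorithm that needs $O(\delta^{-2}+\kappa^{1/3}\delta^{-4/3}+\kappa/(b\delta))$ maximizations at any batch size $b$, under weaker assumptions. (2) We prove a matching lower bound, which covers both terms containing $\kappa$. (3) We determine the error floor of algorithms that are not told the layer constants. It is larger by a factor $\Theta(\kappa)$.

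## 2. Background and Related Work

Davis and Drusvyatskiy (2019) proved the rate $T^{-1/2}$ for the squared envelope gradient of a weakly convex function. Jin et al. (2020) extended the argument to an approximate maximization oracle. Nazari et al. (2020) and Alacaoglu et al. (2020) analyzed adaptive methods through envelopes in a diagonal metric. For the criterion of Zhang et al., the best earlier bound we know follows from the first two works by rescaling the layers, and it carries a factor $\sqrt\kappa$ (Section 3).

With a single curvature constant, the exponent of $T$ is optimal. Arjevani et al. (2023) showed this for noisy gradients and Li and Pan (2026) for exact ones. Liu and Wu (2026) treat parallel queries and large initial gaps, and Kornowski (2026) treats Goldstein stationarity. These results do not address $\kappa$ or the oracle error.

Several of our tools come from earlier work. Averaging approximate subgradients is the transportation formula of bundle methods (Hiriart-Urruty and Lemaréchal, 1993). Our averaging phase is a proximally guided subgradient method (Davis and Grimmer, 2019) with the weights of Lacoste-Julien et al. (2012). The lower bounds use max-affine chains (Nemirovski and Yudin, 1983), hidden random directions (Carmon et al., 2020), randomly withheld coordinates (Arjevani et al., 2023), and a radial cap (Diakonikolas and Guzmán, 2020).

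Our staged chain is related to those of Li and Pan, of Kornowski, and of Liu and Wu. Kornowski also exhibits a common descent direction. Liu and Wu also lower earlier branches as later stages advance, and control the cap by an inner-product estimate. The new ingredients are the conversion between envelopes and the instances that force the dependence on $\kappa$.

## 3. Challenges and Motivation

Let $A=\max_i\alpha_i$ and $\mu=\min_i\alpha_i$. Let $\Lambda$ multiply layer $i$ by $\alpha_i$, and put $\|x\|_\alpha^2=\langle x,\Lambda x\rangle$. We use two envelopes:
$$\Phi(x)=\min_z\{g(z)+\|z-x\|_\alpha^2\},\qquad \Psi(x)=\min_z\{g(z)+A\|z-x\|^2\}.$$
The first is $g_{1/2\alpha}$. Three natural ways of making $\nabla\Phi$ small fall short.

**Normalizing each layer.** ScaLA divides each layer's gradient by its norm. For scalar layers this is sign descent, which can fail on nonsmooth convex functions (Karimireddy et al., 2019). In the proof of Theorem D.3, the step marked $E_1$ replaces layer weights by their maximum in a sum whose terms can have either sign. Theorem B.7 shows that the stated conclusion is false.

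**Rescaling each layer.** In the variables $\Lambda^{1/2}x$, all curvatures equal one, but second moments of gradients are multiplied by up to $1/\mu$. The standard analysis (Lemma A.3) then gives, in the notation of Section 4.1,
$$\mathbb E\|\nabla\Phi(\bar x)\|^2\le 4A\epsilon+4\sqrt{\kappa A\mathcal DV/T}.$$

**Ignoring the layers.** Plain stochastic descent makes $\nabla\Psi$ small, but $\|\nabla\Phi\|^2$ can be larger by a factor of order $\kappa$. Take $\alpha=(A,\mu)$ and
$$g(x)=|x_1-x_2/\sqrt\kappa|+\tfrac\mu2x_2^2+\lambda x_2$$
with small $\lambda>0$. Then $\|\nabla\Psi(0)\|\le\lambda$, whereas $\partial_1\Phi(0)=\frac25\sqrt\kappa\,\lambda$. The proximal point moves far along the flat layer and drags the stiff layer with it.

## 4. The Proposed Method

### 4.1 The Sequential Game and Its Oracle

The first player proposes $x$, and the second answers with an $\epsilon$-maximizer $\hat y$ of $f(x,\cdot)$. The first player then receives $b$ unbiased estimates of $v=\nabla_xf(x,\hat y)$, with mean $\hat v$. We refer to this exchange as one *call*.

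We assume $\|v\|\le G$, variance at most $\sigma^2$ per estimate, and $\Phi(x_0)-\inf g\le\mathcal D$. We write $V=G^2+\sigma^2/b$.

### 4.2 Reducing the Cost of Unequal Curvature

**A layerwise correction.** If $v$ is an exact subgradient at $z$, then $z$ is the proximal point of $z+\frac12\Lambda^{-1}v$, and $\nabla\Phi$ equals $v$ there. A small subgradient therefore yields a good output with no loss in $\kappa$, provided that we know both $z$ and $v$.

**Averaging.** Computing such a pair to high accuracy would be too expensive. An average of oracle gradients, however, is an approximate subgradient at the averaged query point. Its slack is measured in function value and can be bounded using $A$ alone. The correction amplifies only the sampling noise in this average, which decays as $1/(bT)$.

**Putting it together.** Algorithm 1 first converts the bound on $\Phi(x_0)$ into a bound on the objective value. It then makes $\nabla\Psi$ small, averages, and corrects.

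> **Algorithm 1**
>
> **Input:** $x_0$, $T\ge3$, $\alpha$, $\mathcal D$, $V$. Set $n=\lfloor T/3\rfloor$ and $\Delta=4\mathcal D+\sqrt{\mathcal DV/(\mu n)}$.
>
> 1. **Warm start.** From $x_0$, take $n$ steps $x\leftarrow\Pi(x-\eta_1\Lambda^{-1}\hat v)$ with $\eta_1=\sqrt{\mu\mathcal D/(Vn)}$. Here $\Pi$ is the $\|\cdot\|_\alpha$-projection onto $\{x:\|x-x_0\|_\alpha^2\le\mathcal D\}$. Keep a uniformly random query point.
> 2. **Descent.** From that point, take $n$ steps $x\leftarrow x-\eta_2\hat v$ with $\eta_2=\sqrt{\Delta/(AVn)}$. Let $\tilde x$ be a uniformly random query point of this phase.
> 3. **Averaging.** Set $m_0=0$. For $t=1,\dots,n$, query $x_t=\tilde x-m_{t-1}/(2A)$ and set $m_t=(1-\gamma_t)m_{t-1}+\gamma_t\hat v_t$, where $\gamma_t=2/(t+1)$.
> 4. **Correction.** With $\omega_t=2t/(n(n+1))$, output $X=\sum_t\omega_tx_t+\frac12\Lambda^{-1}m_n$.

Define
$$\Delta_T=\mathcal D+G\sqrt{\frac{\mathcal D}{\mu T}},\qquad \mathcal R=\min\Big\{A\mathcal D,\ A\epsilon+\sqrt{\frac{AV\Delta_T}{T}}+\frac{\kappa\sigma^2}{bT}\Big\}.\tag{1}$$
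If the minimum equals $A\mathcal D$, we return $X=x_0$ instead.

**Theorem 4.1** (Optimal rate; informal, with details in Appendices A and B). *For every batch size, the method uses at most $T$ calls and achieves $\mathbb E\|\nabla\Phi(X)\|^2=O(\mathcal R)$. If $\epsilon>0$, $A\mathcal D\le G^2$ and $T\ge\kappa A\mathcal D/G^2$, then every randomized algorithm has worst-case error $\Omega(\mathcal R)$ in sufficiently high dimension. Both hidden constants are absolute.*

## 5. Evaluation

Our evaluation is theoretical. We report no experiments.

### 5.1 Main Results: Comparison of Rates

The table treats $A,\mathcal D,G,\sigma$ as constants. Its last column assumes that $\epsilon$ is a small multiple of $\delta$.

| Result | Batch size | Bound on $\mathbb E\lVert\nabla\Phi\rVert^2$ | Calls for accuracy $\delta$ |
|---|---|---|---|
| Zhang et al., as claimed | order $T$ | $\epsilon+\kappa T^{-1/2}$ | $\kappa^2\delta^{-2}$ |
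| Rescaled subgradient method | any | $\epsilon+\kappa^{1/2}T^{-1/2}$ | $\kappa\delta^{-2}$ |
| **Algorithm 1** | any | $\epsilon+T^{-1/2}+\kappa^{1/4}T^{-3/4}+\kappa/(bT)$ | $\delta^{-2}+\kappa^{1/3}\delta^{-4/3}+\kappa/(b\delta)$ |

For $\delta\le1/\kappa$, Algorithm 1 with $b=1$ uses $O(\delta^{-2})$ calls and samples. This saves a factor $\kappa$ over the rescaled method.

### 5.2 Analysis Results

**Without the warm start.** If a bound $\Delta\ge g(x_0)-\inf g$ is available, step 1 can be skipped and the $T^{-3/4}$ term disappears. With noise-free gradients, the guarantee then contains no $\kappa$ at all.

**Without the layer constants.** Suppose an algorithm knows $A$ and $\mu$ but not which layer has which constant. Its optimal worst-case error floor is then $\Theta(\kappa A\epsilon)$ for small $\epsilon$ (Theorem B.7).

**Scope.** The improvement concerns the Euclidean norm of $\nabla\Phi$, as in Zhang et al. We claim none for other norms or for the training loss. Our constant in front of $A\epsilon$ is larger than the 4 of the rescaled method. The lower bounds apply to algorithms that observe only the gradient estimates of Section 4.1.

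## 6. Conclusions and Future Directions

Unequal layer curvatures need not affect the leading term of the convergence rate. Their unavoidable cost consists of two lower-order terms, which we have determined. We have not settled the best constant in the error floor, the rate outside the range of Theorem 4.1, or the floor for unknown constants when the number of layers is fixed.

## References

- Alacaoglu, Malitsky, Cevher (2020). Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Davis, Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
- Davis, Grimmer (2019). Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*
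- Diakonikolas, Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR.*
- Hiriart-Urruty, Lemaréchal (1993). *Convex Analysis and Minimization Algorithms II.* Springer.
- Jin, Netrapalli, Jordan (2020). What is local optimality in nonconvex-nonconcave minimax optimization? *ICML.*
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML.*
- Kornowski (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Lacoste-Julien, Schmidt, Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
- Li, Pan (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
- Liu, Wu (2026). Large initial gaps in weakly convex optimization. arXiv:2612.06342.
- Nazari, Tarzanagh, Michailidis (2020). Adaptive first- and zeroth-order methods for weakly convex stochastic optimization problems. arXiv:2005.09261.
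- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Zhang, Naresh, He (2022). ScaLA: Accelerating adaptation of pre-trained Transformer-based language models via efficient large-batch adversarial noise. arXiv:2201.12469.

## A. Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants. A function is *$\alpha$-weakly convex* if adding $\frac12\|\cdot\|_\alpha^2$ makes it convex.

**Assumptions.** The parameter space is $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_h}$, and $\alpha_i,G,\mathcal D>0$.

- **(A1)** Each $f(\cdot,y)$ is differentiable and $\alpha$-weakly convex. The function $g=\max_yf(\cdot,y)$ is finite, and $\Phi(x_0)-\inf g\le\mathcal D$.
- **(A2)** A call at $x$ selects $\hat y$ with $f(x,\hat y)\ge g(x)-\epsilon$, and $v=\nabla_xf(x,\hat y)$ satisfies $\|v\|\le G$.
- **(A3)** Given the past and $\hat y$, the $b$ estimates of $v$ are independent and unbiased, each with variance at most $\sigma^2$.

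The assumptions of Zhang et al. imply these with $\sigma^2=\sum_i\sigma_i^2$ and $G=\sqrt d\,\mathcal G$, where $\mathcal G$ is their $\ell_\infty$ gradient bound. Their proof uses $\mathcal G$ as a bound on each layer's Euclidean norm, and under that reading $G=\sqrt h\,\mathcal G$ suffices.

Call $v$ an *$\epsilon$-subgradient* of $g$ at $x$ if
$$g(z)\ge g(x)-\epsilon+\langle v,z-x\rangle-\tfrac12\|z-x\|_\alpha^2\quad\text{for all }z.\tag{2}$$
By (A1), the vector in (A2) has this property. The case $\epsilon=0$ describes the usual subdifferential $\partial g(x)$. If $w\in\partial g(z)$, adding two instances of (2) gives
$$\langle v-w,x-z\rangle\ge-\epsilon-\|x-z\|_\alpha^2\ge-\epsilon-A\|x-z\|^2.\tag{3}$$

We use the standard envelope formula (Davis and Drusvyatskiy, 2019), after a linear change of variables. The minimizer $z$ defining $\Phi(x)$ is unique, $\Phi$ is differentiable, and
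$$\nabla\Phi(x)=2\Lambda(x-z)\in\partial g(z).\tag{4}$$
The same holds for $\Psi$ with $A$ in place of $\Lambda$.

We begin with three lemmas.

**Lemma A.1** (Correction). *Let $v_t$ be $\epsilon$-subgradients at points $x_t$. Let $\bar x,\bar v$ be their averages under weights $\omega_t\ge0$ summing to one, and put*
$$\mathcal E=\sum_t\omega_t\big[\langle v_t,x_t-\bar x\rangle+A\|x_t-\bar x\|^2\big].$$
*For every $m$, the point $X=\bar x+\frac12\Lambda^{-1}m$ satisfies*
$$\|\nabla\Phi(X)\|^2\le2\|m\|^2+16A(\epsilon+\mathcal E)+8\kappa\|\bar v-m\|^2.$$

*Proof.* Let $z$ be the proximal point of $X$ and $r=\bar x-z$. By (4), $w=\nabla\Phi(X)=m+2\Lambda r$ lies in $\partial g(z)$. Averaging the first inequality of (3) over $t$ gives
$$\langle\bar v-w,r\rangle\ge-\epsilon-\mathcal E-\|r\|_\alpha^2.$$
Substituting for $w$ and applying Young's inequality,
$$\|r\|_\alpha^2\le\epsilon+\mathcal E+\langle\bar v-m,r\rangle\le\epsilon+\mathcal E+\tfrac12\|r\|_\alpha^2+\frac{\|\bar v-m\|^2}{2\mu}.$$
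The claim follows from $\|w\|^2\le2\|m\|^2+8A\|r\|_\alpha^2$. ∎

**Lemma A.2** (Conversion between envelopes). *For any fixed $\tilde x$, steps 3 and 4 of Algorithm 1 give*
$$\mathbb E\|\nabla\Phi(X)\|^2\le12\|\nabla\Psi(\tilde x)\|^2+64A\epsilon+\frac{256V}n+\frac{32\kappa\sigma^2}{bn}.$$

*Proof.* Unrolling the recursion gives $m_n=\sum_t\omega_t\hat v_t$. Martingale differences are orthogonal and $\sum_t\omega_t^2\le2/n$, so
$$\mathbb E\|\bar v-m_n\|^2\le2\sigma^2/(bn).\tag{5}$$
Each $m_{t-1}$ is a fixed convex combination of zero and earlier estimates. Hence $\mathbb E\|\hat v_t-m_{t-1}\|^2\le4V$.

For any fixed $u$,
$$\|m_t-u\|^2=\|m_{t-1}-u\|^2+2\gamma_t\langle\hat v_t-m_{t-1},m_{t-1}-u\rangle+\gamma_t^2\|\hat v_t-m_{t-1}\|^2.$$
Multiply by $\Omega_t=t(t+1)/(n(n+1))$ and sum over $t$. Since $\Omega_t\gamma_t=\omega_t=\Omega_t-\Omega_{t-1}$ and $\sum_t\omega_t\gamma_t\le4/n$, we obtain
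$$\mathbb E\|m_n-u\|^2\le\mathbb E\sum_t\omega_t\big[2\langle v_t-u,m_{t-1}-u\rangle-\|m_{t-1}-u\|^2\big]+\frac{16V}n.\tag{6}$$

First take $u=\nabla\Psi(\tilde x)$, which is a subgradient at $z=\tilde x-u/(2A)$. Then $x_t-z=-(m_{t-1}-u)/(2A)$, so (3) bounds each bracket in (6) by $4A\epsilon$. Therefore
$$\mathbb E\|m_n\|^2\le2\|\nabla\Psi(\tilde x)\|^2+8A\epsilon+32V/n.\tag{7}$$

Next let $\bar m=\sum_t\omega_tm_{t-1}$. From $x_t-\bar x=-(m_{t-1}-\bar m)/(2A)$,
$$4A\mathcal E=\sum_t\omega_t\big[\|m_{t-1}\|^2-2\langle v_t,m_{t-1}\rangle\big]+2\langle\bar v,\bar m\rangle-\|\bar m\|^2.$$
The last two terms total at most $\|\bar v\|^2\le2\|m_n\|^2+2\|\bar v-m_n\|^2$. Applying (6) with $u=0$ to the sum yields
$$4A\,\mathbb E\mathcal E\le16V/n+\mathbb E\|m_n\|^2+2\,\mathbb E\|\bar v-m_n\|^2.$$
Lemma A.1 now gives
$$\mathbb E\|\nabla\Phi(X)\|^2\le6\,\mathbb E\|m_n\|^2+16A\epsilon+64V/n+16\kappa\,\mathbb E\|\bar v-m_n\|^2.$$
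Insert (5) and (7). ∎

**Lemma A.3** (Davis and Drusvyatskiy, 2019; Jin et al., 2020). *If step 2 starts from $x_1$ with $\mathbb E\Psi(x_1)-\inf g\le\Delta$, then*
$$\mathbb E\|\nabla\Psi(\tilde x)\|^2\le4A\epsilon+4\sqrt{A\Delta V/n}.$$

*Proof.* Let $u_t=\nabla\Psi(x_t)$ and $z_t=x_t-u_t/(2A)$. By (3), $\langle v_t,u_t\rangle\ge\frac12\|u_t\|^2-2A\epsilon$. Using $z_t$ in the definition of $\Psi(x_{t+1})$ gives
$$\Psi(x_{t+1})\le\Psi(x_t)-\eta_2\langle\hat v_t,u_t\rangle+A\eta_2^2\|\hat v_t\|^2.$$
Take expectations and sum. The average of $\mathbb E\|u_t\|^2$ is at most $4A\epsilon+2\Delta/(\eta_2n)+2A\eta_2V$, which is the stated bound. ∎

We can now prove the upper bound in Theorem 4.1.

**Theorem A.4** (Upper bound). *Assume (A1)–(A3) and $T\ge3$. If $\epsilon\le\mathcal D$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla\Phi(X)\|^2\le112A\epsilon+48\sqrt{\frac{A\Delta V}n}+\frac{256V}n+\frac{32\kappa\sigma^2}{bn}.$$
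*With the convention following (1), $\mathbb E\|\nabla\Phi(X)\|^2\le C\mathcal R$ for every $\epsilon\ge0$.*

*Proof.* Let $z$ be the proximal point of $x_0$. By (A1), $\|z-x_0\|_\alpha^2\le\mathcal D$ and $g(z)\le\inf g+\mathcal D$. The warm-start iterates therefore obey
$$\|x_{t+1}-z\|_\alpha^2\le\|x_t-z\|_\alpha^2-2\eta_1\langle\hat v_t,x_t-z\rangle+\eta_1^2\|\hat v_t\|^2/\mu.$$
Summing shows that the average of $\mathbb E\langle v_t,x_t-z\rangle$ is at most $\sqrt{\mathcal DV/(\mu n)}$. Since $\|x_t-z\|_\alpha^2\le4\mathcal D$, inequality (2) gives
$$g(x_t)\le\inf g+3\mathcal D+\epsilon+\langle v_t,x_t-z\rangle.$$
As $\Psi\le g$ and $\epsilon\le\mathcal D$, the hypothesis of Lemma A.3 holds. Combining that lemma with Lemma A.2 proves the first claim.

For the second claim, (4) gives $\|\nabla\Phi(x_0)\|^2\le4A\|x_0-z\|_\alpha^2\le4A\mathcal D$. This settles the case $\mathcal R=A\mathcal D$. Otherwise,
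$$\epsilon<\mathcal D,\qquad V/T<A\mathcal D,\qquad \sigma^2/(\mu bT)<\mathcal D.$$
With $n\ge T/5$, these inequalities imply $\Delta\le C\Delta_T$ and $V/n\le C\sqrt{AV\Delta_T/T}$. ∎

**Corollary A.5** (Total work). *Let $\epsilon\le c\delta/A$. Then $\mathbb E\|\nabla\Phi(X)\|^2\le\delta$ is achieved with*
$$T=O\Big(1+\frac{A\mathcal DV}{\delta^2}+\frac{(\kappa A\mathcal DG^2V^2)^{1/3}}{\delta^{4/3}}+\frac{\kappa\sigma^2}{b\delta}\Big)$$
*calls. If the inner solver converges linearly, as Zhang et al. assume in their Theorem D.5, the number of ascent steps is larger by a factor $O(\log(1/\delta))$.*

*Proof.* Split $\Delta_T$ into its two summands and make each resulting term of (1) at most $c\delta$. ∎

## B. Lower Bounds

Algorithms may be randomized, query arbitrary points, and inspect all $b$ estimates of each call. We take $x_0=0$, and assume $\epsilon>0$ and $A\mathcal D\le G^2$ throughout.

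Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. *Scaling by $(\beta,\rho)$* means replacing $g$ with $(\beta^2/\rho)\,g(\rho x/\beta)$. This multiplies curvatures by $\rho$, gradients and envelope gradients by $\beta$, and gaps and oracle errors by $\beta^2/\rho$.

### B.1 Two Reductions

The first lemma turns a function with approximate subgradients into a game. The game also satisfies the stronger smoothness and boundedness assumptions of Zhang et al.

**Lemma B.1.** *Let $g$ be $\alpha$-weakly convex and $G/3$-Lipschitz. Let $v(x)$ be $\epsilon$-subgradients of norm at most $G/3$. Then there are $f$ and $\epsilon$-maximizers $\hat y(x)$ with $g=\max_yf(\cdot,y)$ and $\nabla_xf(x,\hat y(x))=v(x)$. Moreover, for all $x,x',y,i$,*
$$\|\nabla^i_xf(x,y)\|\le G,\qquad\|\nabla^i_xf(x,y)-\nabla^i_xf(x',y)\|\le\alpha_i\|x^i-x'^i\|.$$

*Proof.* Define the sum of Huber functions
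$$H(x)=\min_a\Big\{\tfrac12\|a\|_\alpha^2+\tfrac{2G}3\sum_i\|x^i-a^i\|\Big\}.$$
Let $v$ be an $\epsilon'$-subgradient at $u$ with $\|v\|\le G/3$. Apply (2) at $u+a$, use the Lipschitz bound between $u+a$ and $x$, and optimize over $a$. This gives
$$g(x)\ge g(u)-\epsilon'+\langle v,x-u\rangle-H(x-u).$$
Let $y$ range over all such triples $(u,v,\epsilon')$, and let $f(x,y)$ be the right side. Exact subgradients at $u=x$ attain $g(x)$. Take $\hat y(x)=(x,v(x),\epsilon)$. The remaining claims hold because $\nabla^iH$ depends only on layer $i$, is $\alpha_i$-Lipschitz, vanishes at zero, and has norm at most $2G/3$. ∎

The second lemma hides directions from the algorithm. Its data are as follows.

- A $G_0$-Lipschitz function $F:\mathbb R^J\to\mathbb R$, with $J$ finite, $G_0\ge1$ and $F(0)=0$.
- A field $W:\mathbb R^J\to\mathbb R^J$ with $\|W\|\le G_0$, and unbiased estimates $\hat W$ of it.
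- For each $N_0$, a random matrix $U$ with independent orthonormal columns $u_j$ such that $\Pr(|\langle u_j,x\rangle|>s)\le2\exp(-N_0s^2/(2\|x\|^2))$ for every fixed $x\neq 0$.
- Constants $\alpha_i$, possibly depending on $U$, that are bounded below by a fixed $\mu_0>0$. The function $F(U^\top x)$ is $\alpha$-weakly convex and has the $\epsilon_0$-subgradient $UW(U^\top x)$ at every $x$.
- Sets $\emptyset=I_0\subseteq\dots\subseteq I_T\subseteq J$, determined by the sampling noise alone. If $a$ is supported in $I_{t-1}$, all estimates $\hat W(a)$ of call $t$ are supported in $I_t$.

Define
$$g(x)=\max\{F(U^\top x),\,3G_0\|x\|-R\}.$$
This function is $\alpha$-weakly convex and $3G_0$-Lipschitz. Every $w\in\partial g(z)$ has the form
$$w=(1-\theta)Uw'+3\theta G_0\,z/\|z\|,\qquad w'\in\partial F(U^\top z),\quad\theta\in[0,1],\tag{8}$$
where the last term is absent and $\theta=0$ unless $\|z\|\ge R/(4G_0)$.

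**Lemma B.2.** *Fix $\gamma>0$ and $R>3G_0^2/\mu_0$, and let $N_0$ be large enough. There is an oracle that estimates $(\epsilon_0+2G_0\gamma)$-subgradients of $g$ of norm at most $3G_0$, without bias and with variance at most that of $\hat W$, for which the following holds. For any algorithm whose input is independent of $U$, with probability at least $3/4$, its output $X$ satisfies one of two conditions:*

1. *$\|\nabla\Phi(X)\|=3G_0$;*
2. *the part of $U^\top X$ outside $I_T$ has norm at most $\gamma$.*

*Proof.* Given $x$, form $a$ from $U^\top x$ by zeroing all entries of magnitude at most $\gamma/\sqrt{|J|}$. If $3G_0\|x\|-R>F(a)$, return $3G_0x/\|x\|$. Otherwise return $U\hat W(a)$.

The larger of the two compared numbers is at least $g(x)-G_0\gamma$. In the first case, convexity of the norm gives (2). In the second, for all $z$,
$$g(z)\ge F(a+U^\top(z-x))-G_0\gamma\ge F(a)-\epsilon_0-G_0\gamma+\langle UW(a),z-x\rangle-\tfrac12\|z-x\|_\alpha^2,$$
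which again gives (2). The first case always occurs when $\|x\|>R/(2G_0)$.

Fix the algorithm's seed and the sampling noise, and count the output as query $T+1$. Consider an auxiliary run in which call $t$ also zeroes all entries outside $I_{t-1}$. By induction, its $t$-th query depends only on the columns indexed by $I_{t-1}$.

For large $N_0$, a union bound gives the following with probability at least $3/4$. For every $t$, if the $t$-th auxiliary query has norm at most $R/G_0$, its inner products with all other columns have magnitude at most $\gamma/\sqrt{|J|}$. On this event the true and auxiliary runs coincide, and condition 2 holds whenever $\|X\|\le R/G_0$.

If $\|X\|>R/G_0$, then by (4) its proximal point is within $3G_0/(2\mu_0)<R/(2G_0)$ of it. Only the radial branch is active there, so condition 1 holds. ∎

### B.2 Three Hard Instances

**Lemma B.3** (Oracle error). *Let $M\ge1$. There is a random noise-free problem with scalar layers and $g(0)-\inf g\le\mathcal D$, in which half of the layers have constant $A$ and half have constant $A/M^2$. Every $T$-call algorithm that is not told this assignment satisfies*
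$$\mathbb E\|\nabla\Phi(X)\|^2\ge c\min\{A\mathcal D,\,M^2A\epsilon\}.$$

*Proof.* **Construction.** Let $n=T+1$ and $S(\zeta)=\zeta/\sqrt{1+\|\zeta\|^2}$. For $p\in\mathbb R^n$, with the convention $p_0=1$, put
$$Q_k(p)=\Gamma(p_{k-1})\Gamma(2-p_k),\qquad e(p)=S(Q(p)).$$
If $p_n<1$, the first $k$ with $p_k<1$ has $Q_k=1$, so $\|e(p)\|^2\ge\frac12$. Also $\langle e(p),p\rangle\le2n$, because $e_k\in[0,1]$ vanishes when $p_k\ge2$. Define
$$F_0(p,\zeta,\tau)=-\langle e(p),S(\zeta)\rangle+\|S(\zeta)\|^2\sin\tau,\qquad F(p,q,\tau)=MF_0\Big(p,\frac{q-p}M,\tau\Big).$$

The first two derivatives of $S$ have dimension-free operator norms. So do those of $Q$, since each $Q_k$ involves only two adjacent variables. Hence $|F_0|\le2$, and the gradient and Hessian of $F_0$ are bounded by an absolute constant $C_0\ge1$. It follows that $F$ is $G_0$-Lipschitz with $G_0=3C_0M$. With $B=6C_0$, its Hessian form is bounded in magnitude by
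$$\tfrac B2\big(M\|\dot p\|^2+M\dot\tau^2+\|\dot q\|^2/M\big).\tag{9}$$

**Embedding.** For each $k\le n+1$, reserve $N_0$ pairs of scalar layers. On each such pair, let $u_k$ equal $\pm(1,1)/\sqrt{2N_0}$ and let $u_k'$ equal $\pm(1,-1)/\sqrt{2N_0}$, with independent fair signs. These vectors are the columns of $U$, and Hoeffding's inequality gives the required tails.

The unit vectors $(u_k-u'_k)/\sqrt2$ and $(u_k+u'_k)/\sqrt2$ occupy opposite members of every pair. Give the first support the constant $BM$ and the second the constant $B/M$. Let $p_k$ and $q_k$ be the coordinates along these two vectors, and let $\tau=p_{n+1}$. Then (9) is at most $\frac12\|\dot x\|_\alpha^2$.

**Oracle.** Where $p=q$, the gradient of $F$ in $(p,q,\tau)$ is $(e,-e,0)$. Let $W=(-e,-e,0)$ there, and let $W=\nabla F$ elsewhere. Since
$$2\|\dot p\|\le\frac4{BM}+\frac{BM}4\|\dot p\|^2,$$
the bound (9) shows that $W$ is an $\epsilon_0$-subgradient with $\epsilon_0=4/(BM)$.

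Where $p=q$, the reported vector is $-\sqrt2\sum_ke_k(p)u_k$, and $e_k=0$ if $p_{k-1}=0$. Lemma B.2 therefore applies with $I_t$ indexing $u_1,\dots,u_t$.

**The output is not stationary.** Fix a small absolute constant $c_0$ and take $\gamma\le c_0/2$. Under condition 2 of Lemma B.2, the output has $\|q-p\|,|p_n|,|\tau|\le c_0$. Suppose that $w=\nabla\Phi(X)$ has norm at most $c_0M$. Use hats for the coordinates of the proximal point, and put $\hat\zeta=(\hat q-\hat p)/M$.

By (4), $\|\hat p-p\|\le c_0$ and $|\hat\tau|\le2c_0$. In (8) we have $\theta<\frac12$, since otherwise $\|w\|\ge G_0$. For large $R$, the $\tau$-component of (8) gives
$$\tfrac M4\|S(\hat\zeta)\|^2\le2c_0M,\qquad\text{so}\qquad\|\hat\zeta\|\le4\sqrt{c_0}.$$

Consequently $\nabla_qF$ at the proximal point is within $4C_0\sqrt{c_0}$ of $-e(\hat p)$. We also have $\hat p_n<1$ and $\langle e(\hat p),\hat q\rangle\le2n+M$. Pairing the $q$-component of (8) with $-e(\hat p)$ gives, for small $c_0$ and large $R$,
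$$\|w_q\|\ge\tfrac12\big(\tfrac12-4C_0\sqrt{c_0}\big)-\frac{12G_0^2(2n+M)}R\ge\frac18.$$
But (4) gives
$$\|w_q\|=\frac{2B}M\|q-\hat q\|\le\frac{2B}M\big(2c_0+4M\sqrt{c_0}\big)\le12B\sqrt{c_0},$$
a contradiction for small $c_0$. Thus $\|\nabla\Phi(X)\|\ge c_0M$ with probability at least $3/4$.

**Scaling.** Scale by $(\beta,A/(BM))$, where $M^2\beta^2=c\min\{A\mathcal D,M^2A\epsilon\}$. The gap becomes at most $2BM^2\beta^2/A$, and the Lipschitz constant at most $9C_0M\beta$. For small $\gamma$, the oracle error is at most $5\beta^2/A$. For small $c$, these quantities are at most $\mathcal D$, $G/3$ and $\epsilon$, respectively. Lemma B.1 completes the proof. ∎

The next instance contains a hidden shortcut through the flattest layer. The shortcut keeps $\Phi(0)-\inf g$ small, but the algorithm has too few calls to use it.

**Lemma B.4** (Optimization error). *Fix $\alpha$ and let $T\ge\kappa A\mathcal D/G^2$. For sufficiently wide layers, there is a random problem on which every $T$-call algorithm satisfies*
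$$\mathbb E\|\nabla\Phi(X)\|^2\ge c\min\{A\mathcal D,\sqrt{AV\Delta_T/T}\}.$$

*Proof.* **Construction.** Let $\phi(t)=\int_0^t\Gamma(2-s)\,ds$ and $\psi(t)=\int_0^t\Gamma(s)\,ds$. Then $\phi\le2$, $t\phi'(t)\le\phi(t)$ and $t\psi'(t)\le\psi(t)+1$.

For integers $K,N\ge1$, order the *chain variables* as
$$z_{1,1},\dots,z_{1,N},s_1,\ \dots,\ z_{K,1},\dots,z_{K,N},s_K.$$
With further variables $r\in\mathbb R^T$ and a number $L\ge1$, define
$$P_{k,j}=-\sum_{l<k}\phi(s_l)-\sum_{l\ge k}\psi(s_l)-\sqrt N\,z_{k,j},\qquad P_*=-2K-\phi(s_K),$$
$$F=\max\Big\{\max_{k,j}P_{k,j}+\max_{i\le T}(-Lr_i),\ P_*\Big\}.$$
Then $F(0)=0$, $F\ge-2K-2$, and $F$ is $G_0$-Lipschitz with $G_0^2=K+N+L^2$. Each smooth piece is affine in $r$ and has Hessian norm at most $B:=\sup\Gamma'\ge1$.

Normalize $\alpha$ to have maximum $B$. Embed the chain variables in a layer with constant $B$, and $r$ in a layer with constant $B/\kappa$. Each variable uses a normalized random sign vector on its own $N_0$ coordinates.

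At $s=z=0$ and $r=(2K/L)\mathbf 1$, we have $F=-2K$. Testing this point and the origin in the definition of $\Phi(0)$ gives, for large $R$,
$$\Phi(0)-\inf g\le2+\min\Big\{2K,\ \frac{4BK^2T}{\kappa L^2}\Big\}.\tag{10}$$

**Oracle.** Let $W$ be the gradient of an active piece. Choose the first maximizing $(k,j)$ and the first maximizing $i$, and use $P_*$ only when it is strictly larger.

Suppose that $r_t=\dots=r_T=0$ for some $t\le T$. Then the chosen $i$ is at most $t$, and the $r$-term is nonnegative. Let $\ell$ be the position of the last nonzero chain variable, or $0$ if there is none. We claim that the chain part of $W$ vanishes after position $\ell+2$.

This is trivial if at most two positions remain. Otherwise let $z_{k,j}$ be the first $z$-variable after position $\ell$. Every later $P_{k',j'}$ equals $P_{k,j}$, and $P_{k,j}\ge-2K=P_*$. So the chosen piece comes no later than $(k,j)$, and the claim follows from $\psi'(0)=0$.

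To form $\hat W$, multiply the chain entries at positions $\ell+1$ and $\ell+2$ by $\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$ is drawn afresh for each sample. The variance is zero if $\pi=1$, and at most $2/\pi$ if $N=1$.

Let $\ell_t$ be twice the number of calls up to time $t$ in which some $\xi$ equals one. Lemma B.2 applies with $I_t$ consisting of $r_1,\dots,r_t$ and the first $\ell_t$ chain variables.

**The output is not stationary.** Consider a point $a$ with $s_K<1$, and let $k$ be the first index with $s_k<1$. Form a direction with entry $1$ at $s_{k-1}$ (if $k>1$), $s_k$ and $s_K$, entry $N^{-1/2}$ at each $z_{k,j}$, and zeros elsewhere. Its norm is at most $2$.

All pieces are coordinatewise nonincreasing, and each has derivative at most $-1$ in this direction:

- for stages before $k$, because $\psi'(s_{k-1})=1$;
- for stage $k$, because of the $z$-term;
- for stages after $k$, because $\phi'(s_k)=1$;
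- for $P_*$, because $\phi'(s_K)=1$.

Hence every $w'\in\partial F(a)$ has norm at least $\frac12$. The inequalities for $\phi$ and $\psi$ also give $\langle w',a\rangle\ge F(a)-K\ge-5K$. By (8), for large $R$, every subgradient $w$ of $g$ at a point with $s_K<1$ satisfies
$$\|w\|^2\ge\tfrac14(1-\theta)^2+9\theta^2G_0^2-120KG_0^2/R\ge\tfrac19.$$

If the output has $|s_K|\le\gamma\le\frac12$ and $\|\nabla\Phi(X)\|<\frac13$, then its proximal point has $s_K<1$ by (4). This contradicts the last display. So $\|\nabla\Phi(X)\|\ge\frac13$ whenever the event of Lemma B.2 holds and $\ell_T\le KN$.

**Scaling.** Scale by $(\beta,A/B)$. For a small absolute constant $c$, choose
$$\beta^2=c\min\{A\mathcal D,\sqrt{AV\Delta_T/T}\},\qquad K=\lceil cA\Delta_T/\beta^2\rceil,\qquad L=G/(20\beta).$$
If $G^2\ge\sigma^2/b$, take $N=\lceil L^2\rceil$ and $\pi=1$. Otherwise take $N=1$ and $\pi=2\beta^2/\sigma^2\le1$. In both cases the variance is at most $\sigma^2$.

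The hypotheses give $A\Delta_T\le2G^2$, and $K\beta^2\le2cA\Delta_T$. Therefore $\beta^2G_0^2\le(4c+3/400)G^2$, so $3\beta G_0\le G/3$. By (10), the scaled gap is at most
$$2Bc\mathcal D+\min\{4Bc\Delta_T,\ 6400B^2c^2\mu T\Delta_T^2/G^2\}.$$
Either $\Delta_T\le2\mathcal D$ or $\Delta_T^2\le4G^2\mathcal D/(\mu T)$, so this is at most $\mathcal D$. Taking $\gamma$ small makes the oracle error at most $\epsilon$, and Lemma B.1 applies.

Finally, $\mathbb E\ell_T\le2T\min\{1,b\pi\}$. In both cases,
$$\frac{\mathbb E\ell_T}{KN}\le\frac{1600\,T\beta^2}{KV}\le1600c\le\frac14.$$
By Markov's inequality and Lemma B.2, $\|\nabla\Phi(X)\|\ge\beta/3$ with probability at least $\frac12$. ∎

**Lemma B.5** (Sampling error). *Fix $\alpha$, with $d\ge2$. For every $T$-call algorithm there is a problem on which*
$$\mathbb E\|\nabla\Phi(X)\|^2\ge c\min\{A\mathcal D,\,\kappa\sigma^2/(bT)\}.$$

*Proof.* Assume $\sigma>0$. Let $x_1$ and $x_2$ be distinct coordinates with constants $A$ and $\mu$. Put $M=\sqrt\kappa$ and $\lambda=\frac1{100}\min\{\sqrt{\mu\mathcal D},\sigma/\sqrt{bT}\}$, so that $M\lambda\le G/100$. Let $\chi(0)=0$, and let $\chi'(t)$ be $\mu t$ clipped to $[-G/10,G/10]$. The functions
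$$g_\pm(x)=\tfrac G{10}|x_1-x_2/M|+\chi(x_2)\pm\lambda x_2$$
are convex and $G/3$-Lipschitz, with $g_\pm(0)-\inf g_\pm\le\lambda^2/(2\mu)\le\mathcal D$.

Fix $x$, and suppose both envelope gradients $w^\pm$ have norm below $G/50$. Since $w^\pm\in\partial g_\pm(z^\pm)$, the proximal points satisfy $z_2^\pm=Mz_1^\pm$ and $\chi'(z_2^\pm)=\mu z_2^\pm$. Computing $w_1^\pm+Mw_2^\pm$ once from the subdifferential and once from (4) gives
$$Az_1^\pm\pm M\lambda=2Ax_1+2M\mu x_2-4Az_1^\pm.$$
Thus $w_1^+-w_1^-=4M\lambda/5$. At every $x$, therefore, at least one of the two envelope gradients has norm at least $2M\lambda/5$.

Let the oracle use one fixed subgradient selection for the common part of $g_\pm$, and add $\mathcal N(0,\sigma^2)$ noise to coordinate 2 of each sample. The two transcripts have Kullback–Leibler divergence at most $2bT\lambda^2/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $1/100$. For one sign, $\|\nabla\Phi(X)\|\ge2M\lambda/5$ with probability at least $0.49$. Apply Lemma B.1. ∎

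### B.3 The Lower-Bound Theorems

**Theorem B.6** (Optimality). *Fix $\alpha$, $b\ge1$, $\sigma\ge0$ and $\epsilon>0$. Suppose $A\mathcal D\le G^2$ and $T\ge\kappa A\mathcal D/G^2$. For sufficiently wide layers, every $T$-call algorithm, even one that knows all parameters, has $\mathbb E\|\nabla\Phi(X)\|^2\ge c\mathcal R$ on some problem satisfying (A1)–(A3).*

*Proof.* Apply Lemma B.3 with $M=1$. All its coordinates then have constant $A$, so they can be placed in one layer with that constant, with $g$ independent of the other layers. This gives the bound $c\min\{A\mathcal D,A\epsilon\}$. Lemmas B.4 and B.5 give the other two terms of (1), each truncated at $A\mathcal D$. The largest of the three truncated terms is at least $\mathcal R/3$. Averaging over the random instances yields a fixed one. ∎

**Theorem B.7** (Unknown layer constants). *Fix $\kappa\ge1$ and $\epsilon>0$, and suppose $A\mathcal D\le G^2$. Consider problems with $g(x_0)-\inf g\le\mathcal D$, and algorithms that know all parameters except the individual $\alpha_i$. For every $T$, the optimal worst-case value of $\mathbb E\|\nabla\Phi(X)\|^2$, over all numbers of layers, lies between*
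$$c\min\{A\mathcal D,\,\kappa A\epsilon\}\qquad\text{and}\qquad40\kappa A\epsilon+40\kappa\sqrt{A\mathcal DV/T}.$$

*Proof.* The lower bound is Lemma B.3 with $M=\sqrt\kappa$.

For the upper bound, run only step 2 of Algorithm 1, with $n=T$ and $\Delta=\mathcal D$. Let $u=\nabla\Psi(\tilde x)$. Apply Lemma A.1 to the single exact subgradient $u$ at $\tilde x-u/(2A)$, with $m=\Lambda u/A$. The corrected point is $\tilde x$ itself, and both $\|m\|$ and $\|u-m\|$ are at most $\|u\|$. Hence $\|\nabla\Phi(\tilde x)\|^2\le10\kappa\|u\|^2$, and Lemma A.3 completes the proof. ∎

Theorem D.3 of Zhang et al. asserts the bound $4A\epsilon+2\kappa\mathcal D\mathcal G/\sqrt T$ for an update that does not use $\alpha$. The instances of Lemma B.3 are noise-free, so the batch size plays no role. By Lemma B.1, they satisfy the assumptions of that theorem with $\mathcal G=G$. Choosing $\kappa$ with $c\kappa>4$, then $\epsilon=\mathcal D/\kappa$, and then $T$ large contradicts the asserted bound.
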